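# Asymptotically Optimal Mileage of Compressive Sensing over Periodic Digraphs and Its Consequences for Traffic Monitoring

Claude

*Autonomous unpublished manuscript*

*Abstract*—Compressive sensing over a digraph identifies a $k$-sparse vector of $n$ edge delays from sums taken along a few walks. Qi, Wang, Wang and Xu proposed to monitor roads in this way, with about $k\log n$ probing cars driving $n/k$ roads each, up to mixing-time factors. We determine how far such parameters can be pushed. Take any doubly periodic street plan that stays strongly connected when one road is closed, and wrap it on a torus. We prove that the least total mileage of $m$ nonadaptive walks is $\gamma(n-m)\sqrt k+o(n\sqrt k)$, provided $\log^2n\ll k\ll n$ and $k\log(n/k)\ll m\le n$. The constant $\gamma$ is explicit, and it equals 1 for the one-way Manhattan grid. If also $k\ll n^{2/3}$ and each car drives at most $n/k$ roads, then $(1+o(1))\gamma k^{3/2}$ cars are necessary and sufficient. For nonperiodic digraphs with bounded degrees and bounded detours, a random Steiner forest determines the combined cost of cars and mileage within a factor $O(\log^2 n)$, or $O(\log n)$ in the planar case. The lower bounds allow arbitrary weights along the walks. The constructions use binary incidence matrices and guarantee unique recovery; no efficient decoder is claimed.

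## I. INTRODUCTION

A traffic operator who cannot instrument every road can send out probing cars and observe the total delay of each trip. Few roads are congested at a time, so the excess delays form a sparse vector, and compressive sensing suggests that few trips should determine it. A trip is not a unit of cost, however. A car that crosses the whole city costs much more than one that circles a block.

Random walks were analyzed as measurements on undirected graphs in [2], [3]. Qi, Wang, Wang and Xu [1] took up strongly connected digraphs of low degree, with city roads as the application. For fixed degrees, their Theorem 2 asserts that $O(kT^2\log(n/k))$ random walks of length $O(n/(kT))$ suffice, where $T$ is the mixing time. Street grids mix slowly, so one would like to remove $T$ by choosing better routes. That would give $O(k\log n)$ cars driving $O(n/k)$ roads each, for a total mileage of $O(n\log n)$.

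We show that no choice of routes achieves this on a periodic street plan when $\log^2n\ll k\ll n$, and we find what is achievable, including the leading constant. Driving every road separately takes $n$ cars and mileage $n$. On a torus, each car saved from this trivial design costs asymptotically $\gamma\sqrt k$ roads of extra driving. If the plan survives the closure of any one road, this rate is attained down to fleets of order $k\log(n/k)$. The constant $\gamma$ comes from the area of a polygon determined by the fastest routes of the plan.

The lower bound places the congestion in a copy of that polygon. The matching construction has to handle supports of every shape without losing a constant factor. It rests on an isoperimetric inequality for projections and on a count of sparse vectors over a large prime field. We also prove a lower bound for every digraph, which is tight up to logarithmic factors when degrees and detours are bounded.

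Section II fixes the model, and Section III proves the results for periodic plans. Section IV treats general networks and congestion levels. Section V evaluates $\gamma$ for four plans. Sections VI and VII discuss earlier work and open questions. Five supporting propositions are proved in the appendix.

## II. PROBLEM FORMULATION

Let $G=(V,E)$ be a strongly connected loopless digraph with $N$ vertices and $n$ edges. Distances are taken in the underlying undirected graph. A *design* is a list of $m$ directed walks, fixed in advance. The length of a walk is its number of steps, repetitions included. The *mileage* $L$ is the sum of the lengths. As in [1], we observe
$$\mathbf y=M\mathbf x,\tag{1}$$
where $M_{ie}=1$ if walk $i$ uses edge $e$, and $M_{ie}=0$ otherwise.

Let $1\le k\le n/2$ and put $K=2k$. A design is *$k$-identifying* if distinct $k$-sparse real vectors give distinct observations. Equivalently, every $K$ columns of $M$ are linearly independent. This implies that
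$$\text{every }S\subseteq E\text{ is met by at least }\min(|S|,K)\text{ walks.}\tag{2}$$
Our lower bounds for identification use only (2). They therefore remain valid if a walk gives arbitrary real weights to the edges it uses.

We work with independence rather than the disjunctness criterion of [1], which asks that any nonempty set of at most $2k$ columns have a row with exactly one 1. A walk passing through a vertex uses at least two of the edges at that vertex. So once $2k$ reaches the maximum total degree, disjunctness forces every vertex to be an endpoint of a walk, and $m\ge N/2$. In particular, Theorem 2 of [1] cannot hold as stated on rapidly mixing digraphs of bounded degree. Nothing below relies on it.

Our constructions need a way to drive around each road.

**Definition 1** (Bypassable digraph). *$G$ is $g$-bypassable if each edge $e$ has a closed walk $Z_e$ of length at most $g$ that visits both ends of $e$ and does not use $e$. A set $Y\subseteq E$ is scattered if no $Z_e$ with $e\in Y$ uses an edge of $Y$.*

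In such a digraph, either end of an edge can be reached from the other in at most $g$ steps. We write $\mathrm e$ for the base of natural logarithms, and $|\cdot|$ for cardinality, length or area.

## III. HOW FAR MUST THE CARS DRIVE?

### A. Periodic Street Plans

**Definition 2** (Street plan). *A plan $\Gamma$ is a loopless digraph of finite degrees on $\mathbb Z^2\times\{1,\dots,\nu\}$ that is invariant under translation by $\mathbb Z^2$ and remains strongly connected after the deletion of any one edge. The position of the vertex $(z,a)$ is $z$, and the position of an edge is that of its tail. Let $\delta$ be the number of edges at each position. The network $G_\ell$ is $\Gamma$ modulo $\ell\mathbb Z^2$. It has $n=\delta\ell^2$ edges.*

In this section, constants in $O(\cdot)$ depend only on $\Gamma$. By periodicity, vertices at positions $z,z'$ are joined by a directed walk of length $O(1+|z-z'|)$. For large $\ell$, the network $G_\ell$ is $g$-bypassable with $g=O(1)$.

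**Definition 3** (Mileage constant). *A walk of length $s\ge1$ from $(z,a)$ to $(z',a)$ has velocity $(z'-z)/s$. Put*
$$Q=\{y\in\mathbb R^2:\ |\det(v,y)|\le\tfrac12\text{ for every velocity }v\},\qquad A=|Q|,\qquad \gamma=\sqrt{2A/\delta}.$$

A closed walk in $\Gamma/\mathbb Z^2$ decomposes into cycles. Hence every velocity is a convex combination of the finitely many velocities with $s\le\nu$. The velocities span the plane, so $Q$ is a centrally symmetric polygon.

Let $Q$ have $J$ pairs of opposite sides. The $i$th pair lies on the lines $\phi_i=\pm\frac12$, where $\phi_i(y)=\det(v_i,y)$ for some velocity $v_i$. Each side of this pair is a translate of a segment $[0,a_iv_i]$ with $a_i>0$. Cutting $Q$ into triangles at the origin gives
$$\sum_i a_i=2A.\tag{3}$$

We can now state the main results.

**Theorem 1.** *For every plan $\Gamma$ and every $\varepsilon>0$ there is a $C$ with the following property. Suppose that $C\log^2n\le k\le n/C$ and $Ck\log(\mathrm en/k)\le m\le n$. Then the least mileage $L^*$ of a $k$-identifying design on $G_\ell$ with at most $m$ walks satisfies*
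$$\bigl|L^*-\gamma(n-m)\sqrt k\bigr|\le\varepsilon n\sqrt k .$$

**Theorem 2.** *For every plan $\Gamma$ and every $\varepsilon>0$ there is a $C$ with the following property. Suppose that $C\log^2n\le k\le n/C$ and*
$$C\sqrt k\le t\le \frac{n}{C\sqrt k\,\log(\mathrm en/k)}.$$
*Then the least number of walks of length at most $t$ in a $k$-identifying design on $G_\ell$ lies between $(1-\varepsilon)\gamma n\sqrt k/t$ and $(1+\varepsilon)\gamma n\sqrt k/t$.*

For $t=n/k$ and $\log^2n\ll k\ll n^{2/3}$, this number is $(1+o(1))\gamma k^{3/2}$. Both theorems follow from the next two lemmas.

### B. How Much Mileage Is Needed?

We allow a defect in condition (2), for later use.

**Lemma 1.** *There is a $C=C(\Gamma)$ with the following property. Let $1\le K'\le n/C$ and $0\le\alpha\le1$. Suppose every set $S$ of at most $K'$ edges of $G_\ell$ is met by at least $|S|-\alpha K'$ walks of a design. Then*
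$$m+L\sqrt{\frac{\delta}{AK'}}\ \ge\ \bigl(1-\alpha-CK'^{-1/4}\bigr)n .$$

*Proof.* We may assume that $K'$ is large. Define $\lambda$ by $\delta A\lambda^2=K'$. For a point $y$ of the torus $\mathbb R^2/\ell\mathbb Z^2$, the *window* at $y$ consists of the edges with positions in $y+\lambda Q$. Since $K'\le n/C$, this polygon does not overlap itself. The window therefore has $K'+O(\sqrt{K'})$ edges, and at least $(1-\alpha)K'-O(\sqrt{K'})$ walks meet it.

Lift a walk of length $t$ to $\Gamma$, and let $z_0,\dots,z_{t-1}$ be the positions of its edges. The centers of the windows it meets form the image on the torus of $\bigcup_j(z_j+\lambda Q)$. Put $s=\lceil\sqrt\lambda\rceil$. This union is contained in $\bigcup_j(z_{js}+\lambda'Q)$ for some $\lambda'=\lambda+O(s)$.

A subwalk of $s$ steps from $(z,a)$ to $(z',a')$ can be extended to $(z',a)$ in $O(1)$ steps. So $z_{(j+1)s}-z_{js}=s'v$ for some velocity $v$ and some $s'\le s+O(1)$. By the definition of $Q$, sliding $\lambda'Q$ along $s'v$ sweeps new area at most $s'\lambda'$. The union thus has area at most
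$$\bigl(1+O(\lambda^{-1/2})\bigr)(A\lambda^2+\lambda t).$$
Integrating over $y$ the number of walks that meet the window, we obtain
$$\ell^2\bigl((1-\alpha)K'-O(\sqrt{K'})\bigr)\le\bigl(1+O(\lambda^{-1/2})\bigr)(mK'/\delta+\lambda L).$$
Multiplying by $\delta/K'$ proves the lemma. $\square$

### C. How to Construct the Walks

**Lemma 2.** *For every plan $\Gamma$ and every $\varepsilon>0$ there is a $C_0$ with the following property. Let $C_0\log^2n\le k\le n/C_0$ and $2g<t\le\infty$, and put $L_1=(1+\varepsilon)\gamma n\sqrt k$. Then $G_\ell$ has a $k$-identifying design of mileage at most $L_1$, consisting of at most*
$$C_0k\log(\mathrm en/k)+\frac{L_1}{t-2g}$$
*walks of length at most $t$.*

The cars will drive in the directions $v_i$, in proportions $a_i$, and make rare random detours. We prepare five propositions, proved in Section VIII. The first says that, among all sets of a given area, a dilate of $Q$ is met by the fewest such cars.

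**Proposition 1.** *Every compact $S\subset\mathbb R^2$ satisfies*
$$|S|\le\frac1{4A}\Bigl(\sum_ia_i\,|\phi_i(S)|\Bigr)^2 .$$

A *switch* at an edge $e$ is a closed walk from the tail of $e$ with two parts. The first part is $Z_e$. The second, called the *optional loop*, takes $e$ and returns along $Z_e$. A switch has length at most $2g$. Omitting its optional loop removes $e$, and no other edge, from the set of edges it uses.

**Proposition 2.** *Let $W$ be a walk in a $g$-bypassable digraph. Let $Y$ be a scattered set whose tails are within distance $\rho$ of $W$, and suppose $u$ steps of $W$ lie in $Y$. Then some walk $W_Y$ of length at most $|W|+gu+2g(g\rho+1)|Y|$ contains one switch at each $e\in Y$ and uses edges of $Y$ nowhere else.*

To *thin* an edge set $U$ at rate $q\le1/(2g)$, mark each of its edges independently with probability $q$. Keep a marked edge $e$ if $Z_e$ contains no marked edge. The resulting set $Y$ is scattered.

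**Proposition 3.** *Let $p$ be an odd prime. There is an $H=H(\Gamma,p,q)$ with the following property. Let $Y$ be obtained by thinning $U\subseteq E(G_\ell)$, and let the $\xi_e$ be independent fair bits, independent of $Y$. For every $\mathbf x\in\mathbb F_p^E$ and every $\mathbb F_p$-valued function $c$ of $Y$,*
$$\Pr\Bigl[\sum_{e\in Y}\xi_ex_e=c(Y)\Bigr]\le\begin{cases}1-q/4&\text{if }|U\cap\operatorname{supp}\mathbf x|\ge1,\\ 2/p&\text{if }|U\cap\operatorname{supp}\mathbf x|\ge H.\end{cases}$$

Next we divide the roads among the cars. Fix positive integers $\sigma,b,w_1,\dots,w_J$, and represent positions by the integer points of $\Omega=[0,\ell)^2$.

- *Lane* $(i,j)$ consists of the edges whose position $z$ satisfies $\sigma j\le\phi_i(z)<\sigma(j+1)$. Its *direction* is $i$. There are $O(\ell)$ nonempty lanes.
- A *bundle* consists of the $b$ lanes of one direction that have a common value of $\lfloor j/b\rfloor$.
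- A *squad* of direction $i$ consists of $b$ *tours*. For each bundle of direction $i$, it has a bijection between the lanes of the bundle and these tours. A tour *serves* the lanes assigned to it and their edges.

We use $w_i$ squads of direction $i$. If a set $\mathcal A$ contains $h_i$ lanes of direction $i$, put $w(\mathcal A)=\sum_ih_iw_i$.

**Proposition 4.** *In any squad, each tour can be given a closed walk, its base route, that passes within distance $O(\sigma)$ of every edge it serves, so that the base routes of the squad have total length at most $\ell^2/\sigma+O(b\ell)$.*

**Proposition 5.** *Let $0<\eta<1$ and $\theta=\frac12\,4^{-1/\eta}$. If $\min_iw_i\ge C(\Gamma)\log n$, the bijections can be chosen so that every set $\mathcal A$ of at most $\theta b$ nonempty lanes is served by at least $(1-\eta)w(\mathcal A)$ distinct tours.*

*Proof of Lemma 2.* We choose constants in the following order. Take $\eta\le1/4$ small in terms of $\varepsilon$. Put $c_0=\max_i|\phi_i([0,1]^2)|$. Take an integer $\sigma\ge c_0/\eta$ and a prime $p$ with $p^\eta\ge4\mathrm e^2$. Take $q$ small in terms of $\Gamma,\sigma,\eta$, and let $H,\theta$ be given by Propositions 3 and 5. Then take $C_1$ large, and finally $C_0$ large. Set
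$$\mu=\frac{1+\eta}{1-2\eta}\cdot\frac12\sqrt{\frac{K\delta}{A}},\qquad w_i=\lceil\mu a_i\sigma\rceil,\qquad b=\bigl\lceil C_1\sqrt k\log(\mathrm en/k)\bigr\rceil .$$
The number $w_*=\min_iw_i$ is at least a constant times $\sqrt k$. So Proposition 5 applies, and we fix its bijections. The number of tours is $b\sum_iw_i\le C_0k\log(\mathrm en/k)$.

Treat each tour independently, as follows.

1. Thin the set of edges it serves, obtaining $Y$.
2. Apply Proposition 2 to $Y$ and the base route, with $\rho=O(\sigma)$.
3. Cut $W_Y$ greedily into pieces of length at most $t$, never cutting inside a switch. Every piece but the last is longer than $t-2g$.
4. For each $e\in Y$, draw a fair bit $\xi_e$ and omit the optional loop at $e$ if $\xi_e=0$.

The pieces are the walks of the design. The bound on their number will follow from $\sum|W_Y|\le L_1$.

**Mileage.** Since $k\le n/C_0$, the ratio $\sigma b/\ell$ is as small as we wish. By Proposition 4 and (3), the base routes have total length at most
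$$(1+\eta)\,2A\mu\ell^2=\frac{(1+\eta)^2}{1-2\eta}\,\gamma n\sqrt k .$$
A squad serves each edge exactly once, and an edge is kept with probability at most $q$. So step 2 adds expected length $O(q\sigma\ell^2)$ per squad. This is an $O(q\sigma^2)$ fraction of $\ell^2/\sigma$. By the choice of $q$ and $\eta$, Markov's inequality gives $\sum|W_Y|\le L_1$ with probability at least $1/2$.

**Vectors confined to given lanes.** The *core* of a set $\mathcal A$ of lanes consists of the edges all $J$ of whose lanes belong to $\mathcal A$. Let $S$ be the union of the squares $z+[0,1]^2$ over the positions $z$ of core edges. Then $|\phi_i(S)|\le(1+\eta)\sigma h_i$. Also $w(\mathcal A)\ge\mu\sigma\sum_ia_ih_i$. Writing $u=(1-2\eta)w(\mathcal A)$, Proposition 1 gives
$$|\text{core}|=\delta|S|\le\frac{\delta(1+\eta)^2\,w(\mathcal A)^2}{4A\mu^2}=\frac{u^2}K .$$

We count the $K$-sparse vectors over $\mathbb F_p$ supported in the core. If $u\le K$, there are at most $p^{u^2/K}\le p^u$. If $u>K$, there are at most $(\mathrm eu^2/K^2)^Kp^K\le(\mathrm e^2p)^u$. In both cases their number is at most
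$$(\mathrm e^2p)^{(1-2\eta)w(\mathcal A)}.\tag{4}$$

**Identification.** The rows of the pieces of one tour sum to $\mathbf c(Y)+\sum_{e\in Y}\xi_e\mathbf 1_e$, where the vector $\mathbf c(Y)$ does not depend on the bits. Hence Proposition 3 bounds the probability that all these rows vanish on a given $\mathbf x\in\mathbb F_p^E$.

Let $\mathbf x\ne0$ be $K$-sparse. Let $\mathcal O$ be the set of lanes that meet its support, and let $\mathcal A\subseteq\mathcal O$ consist of the lanes with at least $H$ support edges. Put $h=|\mathcal O|$.

Suppose first that $h\le\theta b$. Apply Proposition 5 to both $\mathcal A$ and $\mathcal O$. The tours are independent, and $2/p\le(4/p)\mathrm e^{-q/4}$. Therefore
$$\Pr[M\mathbf x=0\text{ in }\mathbb F_p^m]\le(4/p)^{(1-\eta)w(\mathcal A)}\,\mathrm e^{-qw_*h/8}.\tag{5}$$
For large $n$ there are at most $n^h$ choices of $(\mathcal O,\mathcal A)$. Every support edge outside the core of $\mathcal A$ lies in a lane of $\mathcal O\setminus\mathcal A$, so there are at most $Hh$ such edges. Thus $\mathbf x$ has at most $(np)^{Hh}$ possible restrictions to the complement of the core. Its restrictions to the core are counted by (4).

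Because $p^\eta\ge4\mathrm e^2$, the product of (4) and the first factor of (5) is at most 1. The total failure probability in this case is at most
$$\sum_{h\ge1}\bigl(n(np)^H\mathrm e^{-qw_*/8}\bigr)^h\le\frac18,$$
where we used $k\ge C_0\log^2n$.

Suppose next that $h>\theta b$. Apply Proposition 5 to $\lfloor\theta b\rfloor$ lanes of $\mathcal O$. There are at most $(\mathrm epn/K)^K$ vectors to consider, so the total failure probability in this case is at most
$$(\mathrm epn/K)^K\,\mathrm e^{-qw_*\lfloor\theta b\rfloor/8}\le\frac18,$$
by the choice of $C_1$.

With probability at least $1/4$, therefore, the mileage bound holds and every $K$ columns are independent over $\mathbb F_p$. Any $K$ columns then have a $K\times K$ minor that is nonzero modulo $p$. Hence they are independent over $\mathbb R$. $\square$

*Proof of Theorem 1.* By (2), Lemma 1 applies with $K'=2k$ and $\alpha=0$. It gives
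$$m+\frac{L}{\gamma\sqrt k}\ge\bigl(1-O(k^{-1/4})\bigr)n,\tag{6}$$
which is the lower bound.

For the upper bound, it suffices to achieve error $O(\varepsilon)n\sqrt k$ and then rescale $\varepsilon$. If $m\le\varepsilon n$, use Lemma 2 with $t=\infty$.

Otherwise use Lemma 2 with $t=\lceil(nk)^{1/4}\rceil$. When $n/k$ is large, the design has at most $\varepsilon n/2$ walks, and each walk stays within $\varepsilon\ell$ consecutive rows of positions. Choose a uniformly random band of $\lfloor(m-\varepsilon n/2)/(\delta\ell)\rfloor$ cyclically consecutive rows. Delete the walks whose edges all lie in the band, and add a one-step walk for every edge of the band.

The row space does not shrink, and the new design has at most $m$ walks. Each old walk is deleted with probability at least $m/n-2\varepsilon$. So some band gives mileage at most $(1-m/n+2\varepsilon)L_1+n$, as required. $\square$

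*Proof of Theorem 2.* Put $L\le mt$ in (6) and use $t\ge C\sqrt k$. This gives the lower bound. For the upper bound, apply Lemma 2 with $\varepsilon/3$. The upper limit on $t$ gives $C_0k\log(\mathrm en/k)\le(C_0/C)\,n\sqrt k/t$, and $2g/t$ is small when $C$ is large. $\square$

## IV. THE COST OF TRANSPORTATION MONITORING

### A. Road Networks without Periodicity

Let $G$ be any strongly connected digraph. Charge an integer price $\tau\ge1$ per car, and let $\mathrm{OPT}$ be the least value of $L+\tau m$ over $k$-identifying designs.

For $X\subseteq E$, consider the forests of the underlying undirected graph that contain all tails of $X$. Such a forest costs 1 per edge and $\tau$ per component. Let $\mathrm{St}(X)$ be the least cost, and put
$$\Phi=K\cdot\mathbb E\,\mathrm{St}(X),$$
where $X$ contains each edge independently with probability $1/K$.

Let $\beta\ge1$ have the following property. For every $\rho\ge1$, there is a random partition of $V$ into clusters such that two vertices of one cluster are at distance less than $\rho$, and each adjacent pair is separated with probability at most $\beta/\rho$. One can take $\beta=O(\log N)$ for every graph [14], and $\beta=O(1)$ for planar graphs [12], [13].

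**Theorem 3.** *Every strongly connected digraph satisfies*
$$\mathrm{OPT}\ge\frac{\Phi}{76\beta}.$$
*If it is $g$-bypassable with degrees at most $\Delta$, then also $\mathrm{OPT}\le C(g,\Delta)\,\Phi\log n$.*

For the proof we need a local length scale. Let $r(v)$ be the least integer $s\ge0$ such that more than $K$ edges have tails within distance $s$ of $v$. If there is no such $s\le\tau$, put $r(v)=\tau$. The values of $r$ at adjacent vertices differ by at most 1. Let $r(e)$ be the value at the tail of $e$.

**Lemma 3.** *A design satisfying (2) has $\sum_er(e)\le24\beta(L+\tau m)$.*

*Proof.* For each power of two $\rho$ with $1\le\rho\le\tau$, let $U_\rho=\{e:\rho\le r(e)<2\rho\}$. Take the random partition at scale $\rho$, and group the edges of $U_\rho$ by the clusters of their tails. Each group has at most $K$ edges. By (2), $|U_\rho|$ is at most the number of pairs consisting of a walk and a group that it meets.

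In each walk, cover the steps lying in $U_\rho$ greedily by disjoint runs of $\lceil\rho/2\rceil$ consecutive steps, each starting in $U_\rho$. Only the last run of a walk may be shorter. Every step of a run has $\rho/2<r<4\rho$. Let $L_\rho$ count all steps of the design with $r$ in this range. Then there are at most $m+2L_\rho/\rho$ runs, and $\sum_\rho L_\rho\le3L$.

The tails of a run meet at most $1+\beta/2\le2\beta$ clusters in expectation. Hence $|U_\rho|\le2\beta(m+2L_\rho/\rho)$, and
$$\sum_er(e)\le\sum_\rho2\rho|U_\rho|\le4\beta(2\tau m+6L).\qquad\square$$

*Proof of Theorem 3.* Fix a $k$-identifying design and a nonempty $X\subseteq E$. For $0\le s<\tau$, let $V_s$ be the set of vertices within distance $s$ of the tails of $X$. Let $\kappa_s$ be the number of components of the undirected graph induced on $V_s$.

A component that holds the tails of at most $K$ edges contains the tail of some $e\in X$ with $r(e)>s$. By (2), every other component is met by at least $K$ walks. A walk that meets $j$ components steps from $V_s$ to $V_{s+1}\setminus V_s$ at least $j-1$ times. If $L'_s$ counts all such steps, then
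$$\kappa_s\le\frac{m+L'_s}{K}+|\{e\in X:r(e)>s\}|.$$
Each step is counted for at most one $s$. Summing over $s$ gives
$$\sum_{s<\tau}\kappa_s\le\frac{L+\tau m}K+\sum_{e\in X}r(e).\tag{7}$$

Now build a forest. Fewer than $|X|$ edges connect the tails within the components of $V_0$. At stage $s\ge1$, another $\kappa_{s-1}-\kappa_s$ paths, each of length at most $2s+1\le3s$, connect the tails within the components of $V_s$. Summation by parts gives
$$\mathrm{St}(X)\le|X|+\sum_{s=1}^{\tau-1}3s(\kappa_{s-1}-\kappa_s)+\tau\kappa_{\tau-1}\le|X|+3\sum_{s<\tau}\kappa_s .$$
Take expectations, and use (7), Lemma 3 and $n\le L$. This yields $\Phi\le(4+72\beta)(L+\tau m)$, which proves the lower bound.

For the upper bound, draw $m_0=\lceil CK\log n\rceil$ independent copies $X_j$ of $X$. A set of $s$ edges, $1\le s\le K$, meets $X_j$ in exactly one edge with probability at least $s/(\mathrm eK)$. By a union bound, with probability at least $3/4$ every such set is met exactly once by some $X_j$. The matrix with rows $\mathbf 1_{X_j}$ then has every $K$ columns independent. By Markov's inequality, we may also assume $\sum_j\mathrm{St}(X_j)\le2m_0\Phi/K$.

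It remains to put $\mathbf 1_X$ in the row space at cost $O(\mathrm{St}(X))$, with constants now depending on $g$ and $\Delta$. Greedy coloring splits $E$ into $O(1)$ scattered classes. Take one class and one tree $F$ of an optimal forest for $X$, and write $|F|$ for its number of edges. Let $Y$ consist of the edges of $X$ in this class with tails in $F$. Then $|Y|\le\Delta(|F|+1)$, and some directed walk of length at most $2g|F|$ visits all vertices of $F$.

Apply Proposition 2 with $\rho=0$. Drive $W_Y$ once with all optional loops and once with none. The two rows differ by $\mathbf 1_Y$, and they cost $O(|F|+\tau)$. Summing over classes and trees completes the proof. $\square$

The factor $\log n$ in the upper bound cannot be removed. For $k=1$ and $\tau=n$ we have $\Phi=O(n)$, while $n$ distinct binary columns need at least $\log_2n$ rows.

### B. Recovering Only the Congestion Levels

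The application in [1] asks for less than exact recovery. Known normal delays $\mathbf x^{nr}>0$ satisfy $\mathbf x^{nr}\le\mathbf x\le2\mathbf x^{nr}$, and each road is labeled green, yellow or red. A road with $x_e=x^{nr}_e$ is green, and one with $x_e=2x^{nr}_e$ is red. In the worst case, this weaker task still needs mileage of order $n\sqrt k$ when the fleet is small.

**Corollary 1.** *Let $k\le n/C(\Gamma)$ and $0\le\alpha<1/2$. Suppose a design on $G_\ell$ has a decoder that mislabels at most $\alpha k$ roads whenever $\mathbf x$ differs from $\mathbf x^{nr}$ on at most $k$ roads. Then*
$$m+\frac{\sqrt2\,L}{\gamma\sqrt k}\ge\bigl(1-2\alpha-O(k^{-1/4})\bigr)n .$$

*Proof.* Let a set $S$ of at most $k$ edges be met by $h$ walks. Consider the polytope of vectors $\mathbf z$ supported in $S$ with $M\mathbf z=0$ and $|z_e|\le x_e^{nr}/2$. At a vertex $\mathbf z$ of this polytope, at least $|S|-h$ coordinates attain their bounds.

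Define $\mathbf x^\pm$ to be $\frac32\mathbf x^{nr}\pm\mathbf z$ on $S$ and $\mathbf x^{nr}$ elsewhere. These two vectors give the same observations. At each tight coordinate, one is green and the other is red. Hence $|S|-h\le2\alpha k$, and Lemma 1 applies with $K'=k$ and defect $2\alpha$. $\square$

## V. EXAMPLES

Table I evaluates $\gamma$ for four plans. The Manhattan grid has one-way streets of alternating directions, and one period contains $2\times2$ crossings. Each of its roads lies on a directed 4-cycle and has a bypass of length 5, so it satisfies Definition 2. In the other plans, a two-way road counts as two edges.

**TABLE I. MILEAGE CONSTANTS**

| Plan | $\delta$ | Extreme velocities, up to sign | $A$ | $\gamma$ |
|---|---|---|---|---|
| One-way Manhattan | 8 | $(\frac12,0),(0,\frac12)$ | $4$ | $1$ |
| Two-way square | 4 | $(1,0),(0,1)$ | $1$ | $1/\sqrt2$ |
| Two-way triangular | 6 | $(1,0),(0,1),(1,1)$ | $3/4$ | $1/2$ |
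| Two-way honeycomb | 6 | $(\frac12,0),(0,\frac12),(\frac12,\frac12)$ | $3$ | $1$ |

Thus, in the range of Theorem 1, an optimal fleet of $o(n)$ cars drives the average Manhattan road $(1+o(1))\sqrt k$ times.

## VI. RELATED WORK

Most work on graph-constrained measurement minimizes the number of measurements [1]–[4], [6]. Wang, Xu, Mallada and Tang [4] obtain $O(k\log(n/k))$ connected measurements for node values on the undirected grid. Their measurements use hubs containing about half the grid, so their total size has order $nk\log(n/k)$. They also give constructions with bounded measurement length.

The closest construction is FRANTIC, due to Cai, Bakshi, Jaggi and Chen [5]. It implements a row of a sparse matrix by subtracting a reference walk, and it shortens the walks with Steiner trees. The upper bound in Theorem 3 adapts their idea. The lower bound shows that this approach is within logarithmic factors of optimal on each bypassable network of bounded degree.

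The square root has a precedent in coding theory. Bravyi, Poulin and Terhal [7] cut the plane into blocks to show that a classical code with local checks, length $n$ and distance $d$ has dimension $O(n/\sqrt d)$. Baspin [8] gave codes that meet this order. Li, Bakshi and Grover [9] use related partitions to bound the energy of compressive sensing decoders. Lemma 1 is a block argument of this kind, with the best block shape. To our knowledge, the sharp constant, the construction attaining it, and the lower bound of Theorem 3 are new.

Several tools are borrowed. Proposition 1 follows from two classical inequalities [10], [11]. Proving independence of binary columns by anti-concentration modulo a prime follows Bshouty and Mazzawi [15]. Proposition 5 is the usual random expander argument. Steiner trees of random samples appear in rent-or-buy network design [16], and the component count in Theorem 3 is a moat argument in the manner of [17].

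## VII. CONCLUSION AND FUTURE WORK

On periodic toroidal networks with $\log^2n\ll k\ll n$, compressive sensing exchanges cars for mileage at the asymptotic rate of $\gamma\sqrt k$ roads per car, for fleets much larger than $k\log(n/k)$. Arbitrary weights along the walks cannot improve this rate.

Three questions remain open. The first is the sharp trade-off for $k=O(\log^2n)$. The second is whether the constant $\gamma$ can be attained with a polynomial-time decoder that tolerates noise. The third is the right constant when repeated traversals are added into the observation, since our switches use the binary convention (1).

## VIII. APPENDIX

### A. Proof of Proposition 1

We use the following case of the Brascamp–Lieb–Luttinger inequality [10]. Let the $\phi_i$ be linear forms and let the $I_i\subset\mathbb R$ have finite measure. Then the area of $\{y:\phi_i(y)\in I_i\text{ for all }i\}$ does not decrease when each $I_i$ is replaced by the centered interval of the same measure.

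Taking $I_i=\phi_i(S)$ gives $|S|\le|P|$, where
$$P=\{y:|\phi_i(y)|\le|I_i|/2\text{ for all }i\}.$$

Minkowski's inequality [11] states that compact convex planar sets satisfy $|P||Q|\le V(P,Q)^2$. Here the mixed area $V(P,Q)$ is half the sum, over the sides of $Q$, of the side length times the support function of $P$ at the outer unit normal.

Each side of the $i$th pair has length $a_i|v_i|$, and the corresponding support value is at most $|I_i|/(2|v_i|)$. Hence $V(P,Q)\le\frac12\sum_ia_i|I_i|$, and the proposition follows. $\square$

### B. Proof of Proposition 2

For each $e\in Y$, insert into $W$ a round trip of length at most $2g\rho$ that visits the tail of $e$. In the resulting walk, replace every traversal of an edge $f\in Y$ by a part of $Z_f$ from the tail of $f$ to its head. Each replacement has length at most $g$.

The walk still visits all tails of $Y$. Since $Y$ is scattered, it now avoids $Y$. Insert one switch at the tail of each $e\in Y$. The total length is at most $|W|+gu+2g^2\rho|Y|+2g|Y|$. $\square$

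### C. Proof of Proposition 3

Each edge of $U$ is kept with probability at least $q(1-q)^g\ge q/2$. If a support edge is kept, then, given $Y$ and all other bits, at most one value of its bit satisfies the equation. This proves the first bound.

Let $D=|Y\cap\operatorname{supp}\mathbf x|$. Given $Y$, Fourier inversion bounds the probability by
$$\frac1p\sum_{j=0}^{p-1}\prod_{e\in Y}\Bigl|\cos\frac{\pi jx_e}p\Bigr|\le\frac1p+\Bigl(\cos\frac\pi p\Bigr)^D .$$
The event $e\in Y$ depends only on the marks on $e$ and on $Z_e$. Degrees are bounded, so each of these edge sets intersects only $O(1)$ others. Among any $H$ support edges in $U$, we can therefore choose at least $c_1H$ whose events are mutually independent, where $c_1=c_1(\Gamma)>0$. It follows that
$$\mathbb E\Bigl(\cos\frac\pi p\Bigr)^D\le\Bigl(1-\frac q2\Bigl(1-\cos\frac\pi p\Bigr)\Bigr)^{c_1H},$$
which is at most $1/p$ for large $H$. $\square$

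### D. Proof of Proposition 4

Let the squad have direction $i$. To lane $(i,j)$ assign the line $\phi_i=\sigma(j+1/\sqrt2)$. Since $v_i$ is rational, this line avoids the corners of $\Omega$. If it meets $\Omega$, it does so in a chord, which we orient along $v_i$. Write the displacement of the chord as $s_jv_i$, with $s_j=0$ if there is no chord.

Viewed as a function of the level of $\phi_i$, the chord parameter is unimodal, has integral $\ell^2$, and has maximum $O(\ell)$. Hence
$$\sum_js_j\le\ell^2/\sigma+O(\ell).$$
By repeating a fixed walk of velocity $v_i$, a car follows the chord to within distance $O(1)$ in $s_j+O(1)$ steps.

We now join the chords of one tour. On the torus, the boundary of $\Omega$ becomes two intersecting circles, which we call the seam. Consider two opposite sides of $\Omega$ that are not parallel to $v_i$. Chords enter through one and leave through the other.

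The tour has exactly one line in each bundle. So the numbers of its lines that cross corresponding initial segments of the two sides differ by at most 4. Join the $j$th exit to the $j$th entry along the seam, counting from corresponding corners. These arcs cover each point at most four times, and they leave at most four endpoints unpaired.

Do this for each such pair of sides, and then pair the remaining $O(1)$ exits and entries arbitrarily along the seam. We obtain closed curves that all touch the seam. Adding the two circles merges them into one closed curve, and the total added length is $O(\ell)$.

An added arc of length $s$ can be followed to within distance $O(1)$ in $O(1+s)$ steps. The squad has $O(\ell)$ chords and $b$ tours, so its routes have total length at most $\ell^2/\sigma+O(b\ell)$.

Finally, the position of an edge is within $O(\sigma)$ of the line of its lane. If the nearest point of that line is in $\Omega$, it lies on the chord. Otherwise the position is within $O(\sigma)$ of the seam. In both cases the edge is within distance $O(\sigma)$ of the base route. $\square$

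### E. Proof of Proposition 5

Choose the bijections uniformly and independently. Different directions use different tours, so it suffices to consider $h\le\theta b$ lanes of one direction $i$.

Reveal their $hw_i$ assignments one at a time. Each is uniform among at least $b-h$ tours of its squad, and at most $h$ tours of that squad have appeared before. So it repeats an earlier tour with conditional probability at most $2\theta$. The probability of at least $\eta hw_i$ repeats is therefore at most
$$2^{hw_i}(2\theta)^{\eta hw_i}=2^{-hw_i}.$$
There are $O(\ell)^h$ sets of $h$ nonempty lanes. When $\min_iw_i\ge C(\Gamma)\log n$, the sum of these probabilities over all directions and all such sets is less than 1. $\square$
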